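# Hidden Concavity of Static 2-Wasserstein Distributionally Robust MDPs in a Window of Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman equation of a Wasserstein distributionally robust MDP describes a transition kernel that is redrawn at every step. If the kernel is drawn only once, dynamic programming fails, and optimizing a stationary policy is NP-hard already at radius zero. This paper shows that a larger radius can remove the hardness. Let $\sigma$ bound the distance of the $N$ sampled kernels from their mean at each of the $S$ states. Let $\kappa$ bound the numbers of actions and successors, the effective horizon, a concentrability coefficient, and the inverse of a margin by which every action can go wrong. For the Euclidean 2-Wasserstein distance and any radius $\theta>0$ with $\kappa^{c}\sigma^2\le\theta\le\kappa^{-c}$, where $c$ is an absolute constant, we prove that the worst-case return is strongly concave on a face of the occupancy polytope that contains an optimal solution. Rectangularity is not needed. A randomized algorithm then finds an $\epsilon$-optimal stationary policy in $\tilde{\mathcal O}(NS)\,\mathrm{poly}(\kappa/\epsilon)$ operations. For constant $\kappa$, approximation is NP-hard when $\theta$ is a small multiple of $\sigma^2$ and, in the non-rectangular case, when $\theta=1/4$. With the $L_1$ or $L_\infty$ distance, the $s$-rectangular problem remains NP-hard inside the window.

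## 1 Introduction

Distributionally robust Markov decision processes (MDPs) treat the transition kernel as random and guard against the worst distribution in an ambiguity set (Xu and Mannor, 2010). A common choice is a Wasserstein ball of radius $\theta$ around $N$ sampled kernels (Yang, 2017; Grand-Clément and Kroer, 2021). For this choice, Yu et al. (2023) compute Bellman updates in quasi-linear time under the $L_1$, $L_2$ and $L_\infty$ distances.

In the objective that Yu et al. (2023) write down, the kernel is drawn once and governs the whole trajectory. This *static* model is the natural one for an unknown but fixed environment. Their Bellman equation instead describes a kernel that is redrawn at each step, and the two models differ. Consider one state with a loop of reward 1, whose probability is 0 or 1 with equal chances, and let the process stop otherwise. With discount factor $1/2$ and $\theta=0$, the static value is $1$ and the Bellman equation gives $2/3$.

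At $\theta=0$ the static problem is a multi-model MDP, which is NP-hard (Steimle et al., 2021). One might expect an adversary to make it harder still. We show that the adversary can make it easy. Our results concern stationary randomized policies. They involve the dispersion $\sigma$ of the samples and a condition number $\kappa$, defined in Section 3, which is finite when the initial distribution has full support and every action has an outcome worse than the nominal value of its state.

- **Concavity.** For the $L_2$ distance and $\kappa^c\sigma^2\le\theta\le\kappa^{-c}$, the static problem is a strongly concave maximization (Theorem 4.3). This holds for $s$-rectangular sets, for one ball around whole kernels, and for every partition of the states in between. The window depends on $S$ only through $\kappa$, and not on $N$.
- **Algorithms.** In this window, an $\epsilon$-optimal policy can be found with $\tilde{\mathcal O}(NS)\,\mathrm{poly}(\kappa/\epsilon)$ operations (Theorem 5.1). For a single ball, the problem can also be solved deterministically in time polynomial in the input length and $\log\epsilon^{-1}$ (Theorem 5.2).
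- **Limits.** For constant $\kappa$, the order $\sigma^2$ of the lower threshold is optimal. The upper threshold cannot be removed for a single ball. The $s$-rectangular problem has no such window for the $L_1$ or $L_\infty$ distance (Theorem 6.1). These statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The reason is a mismatch of orders. Averaging over kernels creates curvature of either sign, but only of size $\sigma^2$, because the first-order term averages out. An $L_2$ adversary moves its budget toward whichever actions are played more often, and this creates negative curvature of size $\theta$. In particular, if $\sigma$ and $\theta$ both have the statistical order $m^{-1/2}$ for $m$ observations per state-action pair, the instance lies in the window once $m$ exceeds a polynomial in $\kappa$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 establishes concavity, Section 5 gives the algorithms, and Section 6 states the hardness results. All proofs are in Appendix A.

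**Notations** We write $[N]=\{1,\dots,N\}$, $e$ for the all-ones vector, $e_j$ for a unit vector, and $|\cdot|_q$ for the $L_q$ norm, with $|\cdot|=|\cdot|_2$. For arrays $h=(h_s)_{s\in\mathcal S}$ of vectors and the initial distribution $p_0$, we set
$$\langle h,h'\rangle=\sum_s p_0(s)h_s^\top h'_s,\qquad \|h\|_r=\Big(\sum_s p_0(s)|h_s|^r\Big)^{1/r},\qquad \|h\|_\infty=\max_s|h_s|,$$
and $\|h\|=\|h\|_2$. Gradients refer to this inner product. The array $h_B$ agrees with $h$ on $B\subseteq\mathcal S$ and is zero elsewhere. We write $D^jf[h_1,\dots,h_j]$ for directional derivatives.

## 2 Related Work

Benyamine et al. (2026) show that the expected return under a static random kernel admits no Bellman equation, even when the states are independent. Li (2025) proves NP-hardness for a static worst case over two kernels. For multi-model MDPs, Steimle et al. (2021) give exact integer programs and heuristics, and Su and Petrik (2023) give a coordinate ascent method without a global guarantee. We know of no earlier polynomial-time method that solves a static Wasserstein problem with distinct samples to arbitrary accuracy. The second-order expansion in the kernel that we use goes back to Mannor et al. (2007).

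Non-rectangular robust MDPs are NP-hard in general (Wiesemann et al., 2013). Li et al. (2023) give policy gradient methods for them, whose globally optimal evaluation step is not efficient. Kumar et al. (2025) treat $L_p$ balls that lie inside the simplex, and reduce policy evaluation to constrained matrix-norm problems. Kitamura et al. (2026) obtain subgradient dominance when the worst-case kernel is unique, which a strong penalty on the adversary ensures. These works concern a single worst-case kernel rather than an average over kernels.

Three ideas that we use come from earlier work. Robustness acts as a regularizer to first order (Derman and Mannor, 2020; Derman et al., 2021). A large transport multiplier makes the adversary's problem convex (Sinha et al., 2018). Wasserstein robustness can make a convex loss strongly convex (Blanchet et al., 2022). What we add is that the exact Wasserstein objective overcomes the nonconcavity of the static MDP, with active simplex constraints and at radii that do not shrink with the number of states.

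## 3 Preliminaries

There are $S$ states $\mathcal S$, $A$ actions, and possibly some additional terminal states, at which the process stops. Each pair $(s,a)$ has a known set of at most $k$ admissible successors, and $p_{sa}$ is a distribution on that set. We denote the set of all such kernels by $\mathcal P$. Rewards satisfy $r_{sas'}\in[0,1]$, the discount factor is $\lambda\in(0,1)$, and $H=1/(1-\lambda)$. The initial distribution $p_0$ is positive on $\mathcal S$. In the model of Yu et al. (2023), there are no terminal states and every state is admissible.

For a stationary randomized policy $\pi$ and $p\in\mathcal P$, let $v^{\pi,p}$ be the value function, which is zero at terminal states. Let $J(\pi,p)=p_0^\top v^{\pi,p}$, and let $d(\pi,p)$ be the unnormalized discounted state occupancy.

The data are kernels $\hat p^1,\dots,\hat p^N\in\mathcal P$ with mean $\bar p$. Fix a partition of $\mathcal S$ into *blocks*. On a block $B$, we use the ground distance
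$$\Big(\sum_{s\in B}\frac{p_0(s)}{p_0(B)}|p_s-p'_s|_q^q\Big)^{1/q},\qquad p_s=(p_{sa})_a,$$
with the usual limit for $q=\infty$. The ambiguity set $\mathbb M$ consists of the product measures $\bigotimes_B\mu_B$ in which each $\mu_B$ is within $q$-Wasserstein distance $\theta$ of the empirical distribution of the samples on $B$. The problem is
$$\max_\pi\ \Phi(\pi),\qquad \Phi(\pi)=\inf_{\mu\in\mathbb M}\ \mathbb E_{p\sim\mu}\,J(\pi,p).\tag{1}$$
Singleton blocks give the $s$-rectangular set and the objective of Yu et al. (2023). A single block gives a non-rectangular ball, which keeps the correlations between states in the data.

Let $v^\circ$ be the optimal value function of the ordinary MDP with kernel $\bar p$, and put $b_{sas'}=r_{sas'}+\lambda v^\circ_{s'}-v^\circ_s$ for admissible $s'$. We use three parameters:
$$\sigma=\max_i\|\hat p^i-\bar p\|_\infty,\qquad C=\max_{\pi,\,p\in\mathcal P,\,s}\frac{d_s(\pi,p)}{p_0(s)},\qquad \tau=\min_{s,a}\max_{s'}\,(-b_{sas'}).$$
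We assume that the margin $\tau$ is positive. It is the smallest width, at $v^\circ$, of the initial bisection interval in Proposition 4.2 of Yu et al. (2023). We are given a number
$$\kappa\ge\max\{2,\,A,\,k,\,H,\,C,\,1/\tau\}.$$

One always has $C\le H/\min_sp_0(s)$. For nearest-neighbor dynamics on a lattice of fixed dimension $m$ with uniform $p_0$, one has $C\le\sum_t\lambda^t(2t+1)^m=\mathcal O(H^{m+1})$, whatever the size of the lattice. When all states are admissible, $\kappa\ge S$, and the window below is polynomially small in $S$.

## 4 Concavity of the Static Objective

In Sections 4 and 5 we take $q=2$. Put $\Lambda=\kappa^{c_0}$, where $c_0\ge9$ is the absolute constant of Proposition 4.1, so that $\Lambda\ge100\kappa^2$. The window of radii is
$$\theta>0,\qquad \Lambda^7\sigma^2\le\theta\le\Lambda^{-17}.\tag{2}$$
The exponents are not optimized. The proofs for this section are in Appendix A.1.

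### 4.1 Occupancy coordinates

Let $\mathcal X=\{x\ge0: e^\top x_s\ge1\text{ for all }s\}$. A point $x\in\mathcal X$ defines the policy $\pi_s(x)=x_s/e^\top x_s$, and we write $\Phi(x)=\Phi(\pi(x))$. Set
$$u_s(x,p)=\frac{d_s(\pi(x),p)}{p_0(s)}\in[1,C],\qquad y_{sa}(x,p)=u_s(x,p)\,\pi_{sa}(x).$$
Let $b\circ p$ be the array $(b_{sa}^\top p_{sa})_{s,a}$. Telescoping $v^\circ$ along a trajectory gives
$$J(\pi(x),p)=f(x,p):=p_0^\top v^\circ+\langle y(x,p),\,b\circ p\rangle.\tag{3}$$

The *gap* of an action is $-b_{sa}^\top\bar p_{sa}\ge0$. Let $\zeta=\Lambda^{-9}$. We *retain* all actions with gap at most $\zeta/2$ and none with gap above $\zeta$. The choice in between is arbitrary.

Let $X$ be the set of arrays $y(\pi,\bar p)$ over policies $\pi$ that use only retained actions. This is a face of the usual occupancy polytope, rescaled by $p_0$, and $y(x,\bar p)=x$ on $X$ (Puterman, 2014). Its dimension can be of order $SA$. For $x\in X$ and a direction $h$, let $h_s^\perp$ be the component of $h_s$ orthogonal to $\pi_s(x)$.

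**Proposition 4.1.** *There is an absolute constant $c_0\ge9$ with the following properties.*

*(i) On $\mathcal X\times\mathcal P$, we have $\|\nabla f\|_\infty\le\Lambda$, and $\nabla f$ is $\Lambda$-Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_\infty$.*

*Moreover, let $x\in X$, let $h$ be a difference of two points of $X$, and let $p\in\mathcal P$ satisfy $\|p-\bar p\|_\infty\le\varrho$. Then:*

*(ii) $\|v^{\pi(x),p}-v^\circ\|_\infty\le\Lambda(\zeta+\varrho)$, and $|b_{sa}^\top p_{sa}|\le\Lambda(\zeta+\varrho)$ for retained actions.*

*(iii) $|D^2_{xp}f[h,w]-\langle h,b\circ w\rangle|\le\Lambda(\zeta+\varrho)\|h\|\|w\|$ for every $w$.*

*(iv) If $p$ is random, then $|\mathbb E\,D^2_{xx}f[h,h]|\le\Lambda\big(\zeta\|\mathbb Ep-\bar p\|_\infty+\varrho^2\big)\|h\|^2$.*

*(v) $\|h\|\le\Lambda\|h^\perp\|$.*

### 4.2 The worst-case distribution

A family of *atoms* is a tuple $P=(p^1,\dots,p^N)\in\mathcal P^N$, and $\hat P$ denotes the samples. We use the norm $\|P\|_{\rm av}^2=\frac1N\sum_i\|p^i\|^2$ and its inner product. Let $I=(I_B)_B$ be independent uniform indices in $[N]$, and let $P^I$ be the random kernel that equals $p^{I_B}$ on each block $B$. Put $\bar f(x,P)=\mathbb E f(x,P^I)$.

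For multipliers $\alpha_B$ between $\alpha_-=1/(\Lambda\theta)$ and $\alpha_+=2\Lambda/\theta$, define
$$\mathcal L(x,P,\alpha)=\bar f(x,P)+\frac12\sum_B\alpha_B\big(\|P_B-\hat P_B\|_{\rm av}^2-p_0(B)\theta^2\big),\qquad F(x,\alpha)=\min_P\mathcal L(x,P,\alpha).$$

**Proposition 4.2.** *Assume (2) and let $x\in X$. For each $\alpha$ in the above box, $\mathcal L$ has a unique minimizer $P$, and $\max_i\|p^i-\hat p^i\|_\infty\le\Lambda^2\theta$. Moreover, $\Phi(x)=\max_\alpha F(x,\alpha)$. At a maximizing $\alpha$, the law of $P^I$ attains the infimum in (1).*

### 4.3 The main theorem

For worst-case atoms $P$ at $x$, we write $\nabla\Phi(x)=\nabla_x\bar f(x,P)$.

**Theorem 4.3.** *Assume $q=2$ and (2). For every partition into blocks, the following hold.*

*(a) $X$ contains an optimal solution of (1).*

*(b) $\Phi$ is $\Lambda^{-6}\theta$-strongly concave on $X$ with respect to $\|\cdot\|$.*

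*(c) For all $x,x'\in X$,*
$$-\Lambda\|x'-x\|^2\le\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle\le0.$$

To prove (b), we answer each change $h$ of the occupancy by a change of the atoms that lowers the payoff of each action in proportion to $h^\perp$. The answer uses only probabilities that are positive, and it costs no transport budget to first order.

## 5 Efficient Algorithms

Theorem 4.3 allows us to apply the method of Frank and Wolfe (1956), whose linear step is an ordinary MDP. To find the worst-case atoms, we repeatedly linearize $\bar f$. Its gradient in the atoms is
$$g^i_s=\mathbb E\big[\nabla_{p_s}f(x,P^I)\mid I_B=i\big],\qquad s\in B.\tag{4}$$
Each linearized problem splits into the simplex projections that Yu et al. (2023, Theorem 5.3) use for $q=2$. The difference is that the cost vector now depends on the sample. The proofs for this section are in Appendix A.2.

**Algorithm 1: Solving the static problem (1)**

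*Initialization:* Solve the ordinary MDP with kernel $\bar p$, select the retained actions, and pick $x\in X$.

For $t=0,\dots,T-1$:

1. Set $P=\hat P$, and repeat the following $\mathcal O(\log(\kappa/\epsilon))$ times.
   - Compute or estimate $g$ in (4).
   - For each block $B$, set $p^i_{sa}=\mathrm{Proj}(\hat p^i_{sa}-g^i_{sa}/\alpha_B)$, where $\mathrm{Proj}$ is the Euclidean projection onto the simplex. Choose $\alpha_B\in[\alpha_-,\alpha_+]$ by bisection so that $\|P_B-\hat P_B\|_{\rm av}^2=p_0(B)\theta^2$, or take the nearer endpoint if there is no such value.
2. Solve the ordinary MDP with kernel $\bar p$, retained actions and rewards $\nabla_x\bar f(x,P)$. Let $\tilde x\in X$ be its solution.
3. Set $x\leftarrow x+\frac2{t+2}(\tilde x-x)$.

*Result:* The policy $\pi(x)$.

**Theorem 5.1.** *Assume $q=2$ and (2), and let $\epsilon,\delta\in(0,1)$. For every partition, Algorithm 1 can be implemented with*
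$$NS\,(\kappa/\epsilon)^{\mathcal O(1)}\log(2NS/\delta)$$
*arithmetic operations. With probability at least $1-\delta$, it yields an $\epsilon$-optimal policy for (1) and the optimal value within $\epsilon$.*

**Theorem 5.2.** *Assume $q=2$, (2), rational data and a fixed number of blocks. Then an $\epsilon$-optimal policy for (1), and the optimal value within $\epsilon$, can be computed deterministically in time polynomial in the input length and $\log\epsilon^{-1}$.*

With one sample and one block, the worst-case distribution is a point mass. This gives a result for ordinary non-rectangular robust MDPs, in which the ball may cross the boundary of the simplex.

**Corollary 5.2.1.** *If $N=1$ and $0<\theta\le\Lambda^{-17}$, then both theorems apply to the problem $\max_\pi\min\{J(\pi,p):p\in\mathcal P,\ \|p-\hat p^1\|\le\theta\}$.*

## 6 Hardness Results

The next theorem shows which features of (2) are needed. Its instances use terminal states and restricted successor sets. The proof is in Appendix A.3.

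**Theorem 6.1.** *Approximating the optimal value of (1) is NP-hard in each of the following cases.*

*(a) (Small radii.) Let $q=2$. There is an absolute constant $c_1>0$ such that, for every sufficiently small rational $\sigma_0>0$ and every rational $0\le\theta\le c_1\sigma_0^2$, additive error $c_1\sigma_0^2$ is NP-hard on instances with $\kappa=6$ and $\sigma\le\sigma_0$. This holds for the $s$-rectangular set with $N=2$, and for a single block with $N\le2S$.*

*(b) (Other distances.) Let $q\in[1,2)\cup\{\infty\}$ and let $K$ be any positive integer. There are constants $\theta,\epsilon>0$ such that additive error $\epsilon$ is NP-hard on $s$-rectangular instances with $\kappa=6$, $N=2$ and $K\sigma^2\le\theta\le1/K$.*

*(c) (Large radii.) Let $q=2$ and $\theta=1/4$. There are absolute constants $\kappa$ and $\epsilon>0$ such that additive error $\epsilon$ is NP-hard for a single block with $N=A=1$, and hence $\sigma=0$.*

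Consider the instances with $\kappa=6$ and $\sigma\le\sigma_0$, for a small constant $\sigma_0$. By (a), they are NP-hard to approximate at radius $c_1\sigma_0^2$. By Theorem 5.1, a radius that is larger by an absolute constant factor makes all of them solvable to any fixed accuracy in quasi-linear time. By (b), among the three distances studied by Yu et al. (2023), only $L_2$ has this effect.

## 7 Conclusion

For well-conditioned instances and small radii above the order $\sigma^2$, a 2-Wasserstein adversary turns the static distributionally robust MDP into a concave program, with or without rectangularity. The polynomial in $\kappa$ has high degree, so this is a complexity result, and we make no claim about practical running times. We have not settled the orders $2<q<\infty$, large radii for the $s$-rectangular set, or history-dependent policies.

## A Appendix: Proofs

### A.1 Proofs of results in Section 4

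*Proof of Proposition 4.1.* We first show that, for $1\le j\le4$ and exponents with $1/r=\sum_l1/r_l\le1$,
$$\|D^jy[h_1,\dots,h_j]\|_r\le\kappa^{\mathcal O(1)}\prod_l\|h_l\|_{r_l}\qquad\text{on }\mathcal X\times\mathcal P.\tag{5}$$

For an array $n=(n_{sas'})$ indexed by admissible transitions, define
$$(\mathsf Tn)_{s'}=\frac{\lambda}{p_0(s')}\sum_{s,a}p_0(s)\,n_{sas'},\qquad s'\in\mathcal S.$$
This operator has norm at most $Ak$ for $\|\cdot\|_1$. For $\|\cdot\|_\infty$, fix $s'$ and $a$. Consider the policy that always plays $a$ and a kernel that moves to $s'$ whenever this is admissible. The definition of $C$ gives $\lambda\sum_sp_0(s)\le Cp_0(s')$, where the sum is over the states $s$ for which $s'$ is admissible under $a$. Hence the norm is at most $AC$.

Let $m_{sas'}=\pi_{sa}(x)p_{sas'}$. The flow equations read $u=e+\mathsf T(um)$, so $u=Re$, where $R$ is the inverse of $n\mapsto n-\mathsf T(nm)$. The operator $R$ is nonnegative. Its norm is at most $H$ for $\|\cdot\|_1$, and it is $\max_su_s\le C$ for $\|\cdot\|_\infty$. By Riesz–Thorin interpolation, $\mathsf T$ and $R$ have norm $\kappa^{\mathcal O(1)}$ for every $\|\cdot\|_r$.

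Both $m_s$ and $\pi_s$ depend only on $(x_s,p_s)$. Since $e^\top x_s\ge1$, their derivatives of order at most four are bounded by $\kappa^{\mathcal O(1)}$. Also,
$$DR[h]\,n=R\,\mathsf T\big((Rn)\,Dm[h]\big).$$
Each derivative of $y=(Re)\pi$ is therefore a sum of boundedly many terms. Each term is built from $R$, $\mathsf T$ and statewise products, and contains each direction once. Hölder's inequality gives (5).

(i) Since $|b_{sas'}|\le H$, (3) and (5) bound $|D^jf[h_1,\dots,h_j]|$ by the right side of (5). Use the exponents $(1)$, $(2,2)$ and $(1,\infty)$.

(ii) For retained actions, $|b_{sa}^\top p_{sa}|\le\zeta+\kappa^2\varrho$. The difference $v^{\pi,p}-v^\circ$ is the value function of $\pi$ for the rewards $b\circ p$, so it is at most $H$ times this bound in absolute value.

For (iii)–(v), note that $y(\cdot,p)$ vanishes on $X$ at actions that are not retained, so those actions can be omitted. The identity $y(x,\bar p)=x$ gives $D_xy(x,\bar p)[h]=h$ and $D^2_{xx}y(x,\bar p)[h,h]=0$.

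(iii) We have
$$D^2_{xp}f[h,w]-\langle h,b\circ w\rangle=\langle D_xy[h]-h,\,b\circ w\rangle+\langle D^2_{xp}y[h,w],\,b\circ p\rangle.$$
By (5) with exponents $(2,\infty)$, $\|D_xy[h]-h\|\le\kappa^{\mathcal O(1)}\varrho\|h\|$. For the last term, use exponents $(2,2)$ and the bound on $b\circ p$ from the proof of (ii).

(iv) Let $Y(p)=D^2_{xx}y(x,p)[h,h]$ and $\Delta=p-\bar p$. Since $Y(\bar p)=0$, Taylor's formula and (5) give $Y(p)=Y'\Delta+Y''$, where $Y'$ is linear and
$$\|Y'\Delta\|_1\le\kappa^{\mathcal O(1)}\|\Delta\|_\infty\|h\|^2,\qquad \|Y''\|_1\le\kappa^{\mathcal O(1)}\varrho^2\|h\|^2.$$
Hence $D^2_{xx}f[h,h]=\langle Y(p),b\circ p\rangle$ differs from $\langle Y'\Delta,b\circ\bar p\rangle$ by at most $\kappa^{\mathcal O(1)}\varrho^2\|h\|^2$. The latter is linear in $\Delta$, and the retained entries of $b\circ\bar p$ are at most $\zeta$ in absolute value. Take expectations.

(v) The function $y$ is unchanged when any $x_s$ is rescaled. So $h=D_xy(x,\bar p)[h]=D_xy(x,\bar p)[h^\perp]$, and (5) applies.

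The exponents above do not depend on $\zeta\le1$, so one constant $c_0$ covers all five claims. □

*Proof of Proposition 4.2.* By Proposition 4.1(i), the Hessian of $\bar f$ has norm at most $\Lambda$. Since $\alpha_-\ge2\Lambda$, the function $\mathcal L$ is $\Lambda$-strongly convex in $P$. Its unique minimizer satisfies
$$p^i_{sa}=\mathrm{Proj}(\hat p^i_{sa}-g^i_{sa}/\alpha_B),\qquad\text{and hence}\qquad|p^i_s-\hat p^i_s|\le\Lambda/\alpha_B\le\Lambda^2\theta.\tag{6}$$
Put $\bar\sigma=\sigma+\Lambda^2\theta$ and $\epsilon_b=\Lambda(\zeta+\bar\sigma)$. Then $\|P^I-\bar p\|_\infty\le\bar\sigma$. By (2), $\bar\sigma\le\Lambda^{-11}$ and $\epsilon_b\le2\Lambda^{-8}\le\tau/8$.

*Step 1: two successors with positive mass.* We have
$$\nabla_{p_{sa}}f=u_s\pi_{sa}\big(b_{sa}+\lambda(v^{\pi,p}-v^\circ)\big).$$
By Proposition 4.1(ii), we can therefore write $g^i_{sa}=\bar u^i_s\pi_{sa}\tilde b^i_{sa}$, where $\bar u^i_s=\mathbb E[u_s\mid I_B=i]\ge1$ and $|\tilde b^i_{sa}-b_{sa}|_\infty\le\epsilon_b$.

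Fix $i,s,a$ with $\pi_{sa}>0$, and drop these indices. Let $j$ minimize $\tilde b_j$, so that $\tilde b_j\le-7\tau/8$. Since $b^\top p\ge-\epsilon_b$, some $l$ has $p_l>0$ and $\tilde b_l\ge-\tau/4$. Thus
$$\tilde b_l-\tilde b_j\ge\tau/2.\tag{7}$$

We claim that $p_j>0$. The projection has the form $p=(\hat p-g/\alpha_B+\nu e)_+$ for a scalar $\nu$. If $p_j=0$, then $\nu\le g_j/\alpha_B$. This gives $p\le\hat p$ in every coordinate and $p_l<\hat p_l$, which is impossible for two distributions. As both coordinates are positive,
$$(p-\hat p)^\top(e_j-e_l)=\bar u\,\pi\,(\tilde b_l-\tilde b_j)/\alpha_B.\tag{8}$$
Applying (7) and (8) to an action with $\pi_{sa}\ge1/A$ shows that $|p^i_s-\hat p^i_s|\ge1/(3\kappa^2\alpha_B)$ for all $i$ and $s$.

*Step 2: the budgets are tight.* By Danskin's theorem,
$$\partial F/\partial\alpha_B=\tfrac12\big(\|P_B-\hat P_B\|_{\rm av}^2-p_0(B)\theta^2\big).$$
This is positive at $\alpha_B=\alpha_-$ by Step 1, and negative at $\alpha_B=\alpha_+$ by (6). So all partial derivatives vanish at a maximizer $\alpha$. There the law of $P^I$ belongs to $\mathbb M$, and $\Phi(x)\le\bar f(x,P)=F(x,\alpha)$.

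*Step 3: no distribution does better.* Let $\mu\in\mathbb M$. Independently across blocks, couple $p_B\sim\mu_B$ with $I_B$ so that $\mathbb E\|p_B-\hat p^{I_B}_B\|^2\le p_0(B)\theta^2$. By independence, $\mathbb E[p\mid I]=Q^I$ for the atoms $Q$ given on each block by $\mathbb E[p_B\mid I_B=i]$. For fixed $I$, the function
$$p\mapsto f(x,p)+\tfrac12\sum_B\alpha_B\|p_B-\hat p_B^{I_B}\|^2$$
is convex. Jensen's inequality gives $\mathbb E_\mu f(x,p)\ge\mathcal L(x,Q,\alpha)\ge F(x,\alpha)$ for every $\alpha$ in the box. □

*Proof of Theorem 4.3.* (a) Given a policy $\pi$, let $\pi'$ maximize $J(\pi',\bar p)-\Lambda\bar\sigma\|\pi'-\pi\|_1$ over all policies. Policies belong to $\mathcal X$. So by Proposition 4.1(i), $J(\cdot,p)-J(\cdot,\bar p)$ is $\Lambda\bar\sigma$-Lipschitz for $\|\cdot\|_1$ whenever $\|p-\bar p\|_\infty\le\bar\sigma$. Therefore
$$J(\pi',p)\ge J(\pi,p)\qquad\text{whenever }\|p-\bar p\|_\infty\le\bar\sigma.\tag{9}$$

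Suppose that $\pi'$ uses an action with gap above $\zeta/2$. Let $v$ and $Q$ be its value and action-value functions under $\bar p$, and let $\omega=\|v^\circ-v\|_\infty$.

- If $\omega\le\zeta/4$, that action has a $Q$-value at least $\zeta/4$ below that of a nominally optimal action at the same state.
- Otherwise, take a state where $v^\circ_s-v_s=\omega$. A nominally optimal action there has $Q$-value at least $v_s+\omega/H$, while some action in use has $Q$-value at most $v_s$.

In both cases, moving probability between two actions at some state $s$ raises $J(\cdot,\bar p)$ at rate at least $p_0(s)\zeta/(4H)$. It raises the penalty at rate at most $\sqrt2\,p_0(s)\Lambda^{-10}$, which is smaller. This contradicts the choice of $\pi'$.

So $\pi'$ uses only retained actions. Let $P$ be its worst-case atoms. By (9),
$$\Phi(\pi)\le\mathbb EJ(\pi,P^I)\le\mathbb EJ(\pi',P^I)=\Phi(\pi').$$
Since $\Phi$ is continuous and $X$ is compact, (a) follows.

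(b) We show that $F(x,\alpha)+\frac12\Lambda^{-6}\theta\|x\|^2$ is jointly concave. Maximizing over $\alpha$ then gives the claim. By continuity, it suffices to consider segments along which every retained coordinate of $x$ is positive. Fix a point $(x,\alpha)$ on such a segment, let $(h,\dot\alpha)$ be the direction of the segment, and let $P$ minimize $\mathcal L(x,\cdot,\alpha)$.

Put $z=-h^\perp$, which vanishes at actions that are not retained. For retained actions, take $j$ and $l$ from Step 1 above and define the direction $W=(w^i)_i$ by
$$w^i_{sa}=z_{sa}\,\frac{e_l-e_j}{\tilde b^i_{sal}-\tilde b^i_{saj}}.$$
Set $w^i_{sa}=0$ for the other actions. Since $p^i_{saj}$ and $p^i_{sal}$ are positive, $P+tW$ consists of kernels for all small $|t|$. By (7),
$$|w^i_{sa}|\le\Lambda|z_{sa}|,\qquad|b_{sa}^\top w^i_{sa}-z_{sa}|\le\Lambda\epsilon_b|z_{sa}|.\tag{10}$$
By (8), the direction is tangent to every budget constraint:
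$$(p^i_s-\hat p^i_s)^\top w^i_s=-\frac{\bar u^i_s}{\alpha_B}\,\pi_s^\top z_s=0.\tag{11}$$

Let $\omega=\theta/(6\Lambda^3)$ and
$$\varphi(t)=\mathcal L(x+th,\;P+t\omega W,\;\alpha+t\dot\alpha).$$
Near $t=0$ we have $\varphi(t)\ge F(x+th,\alpha+t\dot\alpha)$, with equality at $0$. By (11), $\dot\alpha$ does not appear in the second derivative:
$$\varphi''(0)=\mathbb ED^2_{xx}f[h,h]+2\omega\,\mathbb ED^2_{xp}f[h,W^I]+\omega^2\Big(\mathbb ED^2_{pp}f[W^I,W^I]+\sum_B\alpha_B\|W_B\|_{\rm av}^2\Big).$$

We bound the three terms, using $\|h\|\le\Lambda\|z\|$ from Proposition 4.1(v).

- By (6), $\|\mathbb EP^I-\bar p\|_\infty\le\Lambda^2\theta$. So Proposition 4.1(iv) and (2) bound the first term by
$$\big(\Lambda^5\zeta\theta+2\Lambda^3\sigma^2+2\Lambda^7\theta^2\big)\|z\|^2\le5\Lambda^{-4}\theta\|z\|^2.$$
- We have $\langle h,z\rangle=-\|z\|^2$. So Proposition 4.1(iii) and (10) give
$$D^2_{xp}f[h,W^I]\le-\|z\|^2+2\Lambda\epsilon_b\|h\|\|z\|\le-\tfrac12\|z\|^2.$$
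The second term is thus at most $-\omega\|z\|^2$.
- The third term is at most $\omega^2(\Lambda+\alpha_+)\Lambda^2\|z\|^2\le3\Lambda^3\omega^2\|z\|^2/\theta=\frac\omega2\|z\|^2$.

Adding these and using $\Lambda\ge400$,
$$\varphi''(0)\le\Big(\frac{5\theta}{\Lambda^4}-\frac{\theta}{12\Lambda^3}\Big)\|z\|^2\le-\frac{\theta}{24\Lambda^3}\|z\|^2\le-\Lambda^{-6}\theta\|h\|^2.$$

Along the segment, $F+\frac12\Lambda^{-6}\theta\|x\|^2$ is therefore continuous, and at each interior point it is touched from above by a smooth function with nonpositive second derivative. Such a function is concave. Indeed, if it fell below a chord, subtracting the chord and a small convex parabola that vanishes at the endpoints would leave an interior minimum. Any function touching from above at that point would have positive second derivative.

(c) Let $h=x'-x$. Let $\alpha$ and $P$ be optimal for $x$, and let $P'$ minimize $\mathcal L(x',\cdot,\alpha)$. Write $\rho=\|P'-P\|_{\rm av}$. Strong convexity in the atoms and the Hessian bound give
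$$\Phi(x')\ge\mathcal L(x',P',\alpha)\ge\Phi(x)+\tfrac\Lambda2\rho^2+\langle\nabla\Phi(x),h\rangle-\Lambda\rho\|h\|-\tfrac\Lambda2\|h\|^2.$$
Minimizing over $\rho$ yields the lower bound. For the upper bound, concavity gives, for $0<t\le1$,
$$\Phi(x')-\Phi(x)\le\frac{\Phi(x+th)-\Phi(x)}t\le\frac{\bar f(x+th,P)-\bar f(x,P)}t.$$
Let $t\to0$. □

### A.2 Proofs of results in Section 5

*Proof of Theorem 5.1.* We carry out each subroutine to accuracy $\epsilon'=\epsilon/\kappa^{\mathcal O(1)}$.

*Inner loop.* Define
$$\Omega(P')=\max_\alpha\tfrac12\sum_B\alpha_B\big(\|P'_B-\hat P_B\|_{\rm av}^2-p_0(B)\theta^2\big),$$
where $\alpha$ ranges over the box. By the minimax theorem, one repetition in Step 1 minimizes $\langle g,P'\rangle_{\rm av}+\Omega(P')$. The dual function of each block is concave, and its derivative is half the excess of the transport cost over the budget. This justifies the bisection. After $m$ bisection steps, the atoms are within $2\Lambda^4\theta\,2^{-m}\le2^{-m}$ of the exact minimizer.

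Since $\Omega$ is $\alpha_-$-strongly convex, the minimizer is $\Lambda\theta$-Lipschitz in $g$. Also, $g$ is $\Lambda$-Lipschitz in $P$. So the exact repetition is a contraction in $\|\cdot\|_{\rm av}$ with factor $\Lambda^2\theta\le1/2$. By (6) and the tightness of the budgets, its fixed point is the family of worst-case atoms. After $\mathcal O(\log(1/\epsilon'))$ inexact repetitions, we obtain these atoms within $\mathcal O(\epsilon')$. Hence we obtain $\Phi(x)$ and $\nabla\Phi(x)$ within $\mathcal O(\Lambda\epsilon')$.

*Gradients at one kernel.* The formula for $\nabla_pf$ is in the proof of Proposition 4.2. With $Q$ and $v$ the action-value and value functions, $\nabla_{x_{sa}}f=u_s(Q_{sa}-v_s)/e^\top x_s$. Value iteration computes $v$ at rate $\lambda$. The series for $u=Re$ converges at rate $1-1/C$ in $\|\cdot\|_\infty$, because $\mathsf T(um)=u-e\le(1-1/C)u$. So $\mathcal O(\kappa\log(\kappa/\epsilon'))$ sweeps suffice, and each costs $\mathcal O(SAk)$. Value iteration also selects the retained actions and solves Step 2 at this cost.

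The stored iterate is a convex combination of approximate occupancies. It lies in $\mathcal X$ and within $\epsilon'$ of the corresponding point of $X$. By Proposition 4.1(i), this changes values and gradients by at most $\Lambda\epsilon'$.

*Expectations.* Draw $I$, and evaluate the gradients at the $N$ kernels obtained by adding $0,\dots,N-1$ to all indices modulo $N$. For each block $B$ and each $i$, exactly one of these kernels has index $i$ on $B$, and its other indices are independent and uniform. So $N$ evaluations give an unbiased estimate of every entry of (4), and also of $\nabla_x\bar f$ and $\bar f$. All these quantities are bounded by $\Lambda$. By Hoeffding's inequality and a union bound, averaging $(\kappa/\epsilon)^{\mathcal O(1)}\log(2NS/\delta)$ fresh draws per use makes all estimates accurate with probability at least $1-\delta$.

*Outer loop.* On $X$ we have $\|x\|^2\le CH\le\kappa^2$. So Step 2 maximizes $\langle\nabla\Phi(x),\cdot\rangle$ over $X$ up to an error $\epsilon''=\kappa^{\mathcal O(1)}\epsilon'$. Let $E_t$ be the optimality gap minus $\epsilon''$, and let $\gamma_t=2/(t+2)$. Theorem 4.3 gives
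$$E_{t+1}\le(1-\gamma_t)E_t+4\Lambda\kappa^2\gamma_t^2.$$
By induction, $E_T\le16\Lambda\kappa^2/(T+2)$, so $T=\mathcal O(\Lambda\kappa^2/\epsilon)$ suffices. One more run of the inner loop gives the value. □

*Proof of Theorem 5.2.* With a fixed number of blocks, each expectation is a sum of polynomially many terms, and each term is computed by exact linear algebra. We run the inner loop and round the atoms to rational kernels after each repetition. This evaluates $\Phi$ within $\epsilon'$ at any rational point of $X$, in time polynomial in the encoding lengths and $\log(1/\epsilon')$.

The function $\Phi$ is concave and $\Lambda$-Lipschitz on the rational polytope $X$, and takes values in $[0,H]$. In coordinates for the affine hull of $X$, the set $\{(x,t):x\in X,\ -1\le t\le\Phi(x)\}$ is thus a convex body with a polynomial-time weak membership oracle. It has explicit inner and outer balls of polynomial encoding length. Weak linear optimization over such a body takes polynomial time (Grötschel et al., 1988, Section 4.3). Maximize $t$, move the result into $X$ by a small step toward the center of the inner ball, and apply Theorem 4.3(a). □

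*Proof of Corollary 5.2.1.* Use a single block. Since $\sigma=0$, (2) holds. The robust return of any policy is at least its value of $\Phi$, because $\mathbb M$ contains the point masses in the ball. Given $\pi$, take $\pi'$ from (9) and its worst-case atom $p$, which lies in the ball. The robust return of $\pi$ is at most $J(\pi,p)\le J(\pi',p)=\Phi(\pi')$. So the two optimal values agree, and an $\epsilon$-optimal policy for (1) is $\epsilon$-optimal for the robust problem. □

### A.3 Proofs of results in Section 6

*Proof of Theorem 6.1(a) and (b).* There is a constant $\epsilon_0>0$ such that approximating the independence number $\iota$ of a cubic graph within a factor $1+\epsilon_0$ is NP-hard (Chlebík and Chlebíková, 2006). For a graph with $n$ vertices, $\iota\ge n/4$.

*Construction.* Let $\lambda=1/4$. Fix a rational $\beta\in(0,1/10]$ with $(1-3\lambda\beta)^{-1}\le1+\epsilon_0/4$, and put $\gamma=\lambda\beta/2$. Let $\eta>0$ be small, and let $\rho=\mathcal O(\eta^2)$ be an offset chosen below. All error terms will be uniform in the graph and the policy.

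The states are the vertices, and $p_0$ is uniform. There are two terminal states $\top$ and $\bot$. The admissible successors of $s$ are $s$, its three neighbors, $\top$ and $\bot$. The reward is $3/8$ for moving to a vertex, $1$ for $\top$, and $0$ for $\bot$. The actions are $a\in\{0,1\}$. A sample assigns a sign $\xi_s$ to each state, and its probabilities are
$$p_{sas}=\eta(1+a\gamma\xi_s),\qquad p_{sas'}=a\beta+\eta(1-\xi_s)\ \text{ for }s'\sim s,\qquad p_{sa\top}-p_{sa\bot}=2a(\eta\xi_s-\rho).$$

In the $s$-rectangular case, we use the two constant sign vectors. For a single block, we use the rows of $n$ nonconstant columns of a Sylvester–Hadamard matrix of order $N\le2n$. In both cases the reference distribution satisfies $\mathbb E\xi_s=0$ and $\mathbb E\xi_s\xi_{s'}=0$ for $s\ne s'$.

Direct computation gives $\sigma\le5\eta$. Subtracting the constant $1/2$ from the value function shows that, for every kernel,
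$$J(\pi,p)=\tfrac12+\sum_sd_s(\pi,p)\sum_a\pi_{sa}\,\frac{p_{sa\top}-p_{sa\bot}}2.\tag{12}$$
The same identity holds from any starting state, so $\tau=\min_sv^\circ_s=1/2+\mathcal O(\eta^2)$. At most $3\cdot2^t$ vertices lie within distance $t$ of a vertex, so $C\le\sum_t3\cdot2^{-t}=6$. Hence we may take $\kappa=6$.

*The value at radius zero.* Write $t_s=\pi_{s1}$. Under a sample, the transition matrix among the vertices is $M_0+\eta M_1$, where
$$M_0(s,s')=\beta t_s,\qquad M_1(s,s')=1-\xi_s\quad(s'\sim s),\qquad M_1(s,s)=1+\gamma t_s\xi_s,$$
and all other entries are zero. Put $G=(I-\lambda M_0)^{-1}$, $d^\top=p_0^\top G$ and $\Gamma_s=\sum_{s'\sim s}G_{s's}$.

The inner sum in (12) equals $t_s(\eta\xi_s-\rho)$. The resolvent equals $G+\lambda\eta GM_1G+\mathcal O(\eta^2)$ in the maximum row-sum norm. Averaging over the signs gives
$$\mathbb EJ=\tfrac12-\rho\sum_sd_st_s+\lambda\eta^2\sum_sd_st_s(\gamma t_sG_{ss}-\Gamma_s)+\mathcal O(\eta^3).\tag{13}$$

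*The adversary in case (a).* Take $\rho=0$ and $\eta=\sigma_0/5$. By Proposition 4.1(i), which does not use (2), $\Phi$ differs from (13) by at most $\Lambda\theta$.

*The adversary in case (b).* Let $K'=50K$ and $\theta'=K'\eta^2$. Let $\theta$ be a rational within $\eta^3$ of $2^{1/q}\theta'$. Then $K\sigma^2\le\theta\le1/K$ for small $\eta$. With $q^*$ the conjugate exponent, we claim that
$$\Phi=\mathbb EJ-\theta'\sum_sd_s|\pi_s|_{q^*}+o(\eta^2).\tag{14}$$

For the upper bound, move mass from $\top$ to $\bot$, and split the budget between the two actions so that Hölder's inequality is tight. This leaves the occupancy unchanged and lowers the inner sum in (12) by $2^{-1/q}\theta|\pi_s|_{q^*}$. The occupancy under any sample is within $\mathcal O(\eta)$ of $d$ in $|\cdot|_1$.

For the lower bound, take any $\mu\in\mathbb M$ and write $p=\hat p+\Delta$, using independent optimal couplings. Let
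$$w_s=\sum_a\pi_{sa}\big(|\Delta_{sa\top}|+|\Delta_{sa\bot}|\big)\le2,\qquad m_s=\sum_a\pi_{sa}\sum_{s'\in\mathcal S}|\Delta_{sas'}|.$$
The resolvent identity gives $\mathbb E|d(\pi,p)-d(\pi,\hat p)|_1=\mathcal O(\theta)$ and $\mathbb E|d(\pi,p)-d|_1=\mathcal O(\eta)$. By (12),
$$\mathbb E_\mu J\ge\mathbb EJ-\tfrac12\sum_s\mathbb E[d_s(\pi,p)w_s]-\mathcal O(\eta\theta).$$

Let $d'_s$ be the occupancy of $s$ when row $s$ of the transition matrix is replaced by that of $M_0$. It is independent of $(\xi_s,\Delta_s)$. The occupancy of $s$ is its discounted hitting probability, which does not depend on row $s$, divided by one minus its discounted return probability. The return probability is at most $\lambda=1/4$, and the replacement changes it by at most $\lambda(m_s+\mathcal O(\eta))$. Therefore
$$|d_s(\pi,p)-d'_s|\le d'_s\big(m_s/3+\mathcal O(\eta)\big).$$
This implies $\sum_s|\mathbb Ed'_s-d_s|=\mathcal O(\eta)$ and
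$$\mathbb E[d_s(\pi,p)w_s]\le\mathbb Ed'_s\cdot\big(\mathbb E[w_s+w_sm_s/3]+\mathcal O(\eta\theta)\big).$$

If $q=1$, then $w_s+w_sm_s/3\le w_s+m_s\le|\pi_s|_\infty|\Delta_s|_1$. If $q>1$, then $\mathbb Ew_s\le2^{1/q^*}\theta|\pi_s|_{q^*}$ and $\mathbb E[w_sm_s]=\mathcal O(\theta^{\min\{q,2\}})$. In both cases
$$\tfrac12\mathbb E[w_s+w_sm_s/3]\le2^{-1/q}\theta|\pi_s|_{q^*}+o(\theta),$$
which proves (14).

We now choose the offset to cancel the linear terms. Note that $\sum_sd_s=1+3\lambda\beta\sum_sd_st_s$.

- For $q<2$, take $\rho=(1-3\lambda\beta)\theta'$ and $\psi(t)=K'\big(|(1-t,t)|_{q^*}-(1-t)\big)$.
- For $q=\infty$, take $\rho=-3\lambda\beta\theta'$ and $\psi=0$.

In case (a), put $\psi=0$ and $\theta'=0$. Then in all cases
$$\Phi=\tfrac12-\theta'+\eta^2\Psi(t)+\text{error},\qquad\Psi(t)=\sum_sd_s\big[\lambda t_s(\gamma t_sG_{ss}-\Gamma_s)-\psi(t_s)\big].$$
The error is $o(\eta^2)$ in case (b), and at most $\mathcal O(\eta^3)+\Lambda\theta$ in case (a).

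*Recovering the independence number.* We have $\psi\ge0$ and $\psi(t)=o(t^2)$ as $t\to0$. For $q<2$ this holds because $q^*>2$. Hence
$$M=\max_{t\in[0,1]}\big(\lambda\gamma t^2-\psi(t)\big)>0,$$
and $M$ does not depend on $\eta$ or the graph. Set $t_s$ to the maximizer on a largest independent set and to zero elsewhere. On that set $\Gamma_s=0$ and $G_{ss}=1$, and $d_s\ge1/n$. So $\max\Psi\ge M\iota/n$.

Conversely, for any $t$ we have $G_{ss}=1+\lambda\beta t_s\Gamma_s$ and $\Gamma_s\ge2\gamma\sum_{s'\sim s}t_{s'}$. The bracket in $\Psi$ is therefore at most
$$\lambda t_s(\gamma t_s-\Gamma_s/2)-\psi(t_s)\le\lambda\gamma t_s\Big(t_s-\sum_{s'\sim s}t_{s'}\Big)-\psi(t_s).$$
This is at most $M$, and it is positive only if $t_s$ exceeds $t_{s'}$ for every neighbor $s'$. Such vertices form an independent set. The column sums of $M_0$ are at most $3\beta$, so $d_s\le(1+\epsilon_0/4)/n$. Consequently
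$$M\iota/n\le\max\Psi\le(1+\epsilon_0/4)\,M\iota/n.$$

Take $\eta$ small, and in case (a) take $c_1$ small. Since $\iota/n\ge1/4$, an estimate of $\max\Phi$ within a small constant multiple of $\epsilon_0M\eta^2$ determines $\iota$ within a factor $1+\epsilon_0$. □

*Proof of Theorem 6.1(c).* Consider $n$ elements and $m$ triples, with each element in at least one and at most three triples. Then $n/3\le m\le n$. For some constant $\epsilon_1>0$, it is NP-hard to distinguish instances with an exact cover from instances in which disjoint triples cover at most $(1-\epsilon_1)n$ elements (Petrank, 1994).

Let $\lambda=1/2$ and let $\beta>0$ be a small rational constant. Each element has a *source* and a *selector*, and each triple has one state. The initial weights are $1$ for sources and triples and $\beta$ for selectors, divided by their total $Z\in[n,3n]$. The single sample is deterministic, and the admissible moves are as follows.

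| State | Move in the sample | Other admissible moves |
|---|---|---|
| Source | to its selector, reward $0$ | stop, reward $1/4$ |
| Selector | stop, reward $1$ | to any triple containing the element, reward $0$ |
| Triple | stop, reward $1$ | stop, reward $0$ |

Here $\tau=1/4$, $k\le4$ and $C=\mathcal O(1/\beta)$, so $\kappa$ is a constant.

For any kernel, let $w_F$ be the probability that triple $F$ stops with reward $0$. Assign each element to a triple containing it with the largest $w_F$, and let $\ell_F\le3$ be the number of elements assigned to $F$. The selector and the source of an element assigned to $F$ have values at least $(1-w_F)/2$ and $(1-w_F)/4$. With $\gamma=1/4+\beta/2$, we get
$$ZJ\ge m+\gamma n-\sum_F(1+\gamma\ell_F)w_F.\tag{15}$$

Let $V=m+2\gamma n+3\gamma^2n$. Since $\sum_F\ell_F=n$,
$$\sum_F(1+\gamma\ell_F)^2=V-\gamma^2\sum_F\ell_F(3-\ell_F).$$
The triples with $\ell_F=3$ are disjoint. In a negative instance, the right side is therefore at most $V-\gamma^2\epsilon_1n$. Every $\mu\in\mathbb M$ satisfies $2\,\mathbb E\sum_Fw_F^2\le Z\theta^2$. The Cauchy–Schwarz inequality gives
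$$Z\Phi\ge m+\gamma n-\sqrt{Z\theta^2/2}\,\sqrt{V-\gamma^2\epsilon_1n}.$$

In a positive instance, send each selector to its triple in the exact cover, and let $\ell$ be the resulting assignment. This uses $2\beta n$ of the budget $Z\theta^2$. Spend the rest on $w_F$ proportional to $1+\gamma\ell_F$. For $\theta=1/4$ and small $\beta$, all $w_F$ are at most $1$. The return of this kernel is given by the right side of (15) for this $\ell$, so
$$Z\Phi\le m+\gamma n-\sqrt{Z\theta^2/2-\beta n}\,\sqrt V.$$
Both $Z$ and $V$ are of order $n$. For a sufficiently small constant $\beta$, the two bounds on $\Phi$ are separated by a positive absolute constant. □
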